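# The Oracle Property at a Fixed Parameter, or Hodges' Estimator with Infinitely Many Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known objections to the oracle property concern maximal risk, or parameters that move with sample size, and leave the pointwise statement intact. We show that the pointwise statement itself breaks down when there are infinitely many candidate regressors. Consider a linear contrast whose efficient estimator involves infinitely many regressors. Any estimator that matches the oracle in all finite submodels then fails to be $\sqrt n$-consistent at a generic *fixed* parameter, and its risk at that parameter has the supremum of the loss function as its limit superior. For parameter sets that restrict only the orders of magnitude of the coefficients and allow any of them to vanish, the pointwise oracle property for a generic contrast is attainable if and only if a beta-min condition holds. We also determine how closely the oracle can be approached without such a condition: where the oracle saves variance $g$, a pointwise excess risk $\rho(g)$ is attainable if and only if $g\log\rho(g)\to0$ as $g\to0$.

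*AMS Subject Classifications*: Primary 62J07, 62F12; secondary 62G20, 62C99

*Key words and phrases*: oracle property, sparsity, Hodges' estimator, pointwise asymptotics, beta-min condition, superefficiency, Baire category

## 1 Introduction

An estimator has the oracle property if, at each parameter value, it has the limit distribution that would be available if the zero coefficients were known. Fan and Li (2001) established this for the SCAD estimator, and Zou (2006) for the adaptive Lasso. With finitely many regressors it holds for least squares following any consistent model selection procedure (Pötscher (1991, Lemma 1)). Leeb and Pötscher (2008) showed that the maximal scaled risk of every sparse estimator tends to the supremum of the loss function, as it does for Hodges' estimator. Related results are in Yang (2005), Leeb and Pötscher (2005), Pötscher (2009) and, for a growing number of regressors, Pötscher and Schneider (2011).

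In all these results the unfavorable parameter changes with sample size. A proponent of the oracle property can answer that the data come from one distribution, and that under this distribution the promised limit is eventually reached. With finitely many regressors the answer is correct. We ask whether it remains correct when the list of candidate regressors is infinite, as in a series expansion, while the distribution of the data is held fixed.

Apart from an exceptional class of designs, which we characterize, it does not. In Section 2 we show that an estimator matching the oracle in all finite submodels acquires every possible asymptotic bias, along suitable subsequences, at a single parameter value. Such values are generic, however fast the coefficients are required to decay. In Section 3 we ask which assumptions restore the oracle property. Oracle theorems in growing dimension, such as that of Fan and Peng (2004), assume a lower bound on the nonzero coefficients, now called a beta-min condition. We show that a condition of this kind is necessary even for the pointwise statement, and even for a single contrast. Section 4 finds the exact limit to approximate versions of the oracle property and gives an estimator that reaches it.

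It is familiar that small coefficients bias particular post-selection estimators (Belloni, Chernozhukov and Hansen (2014)), and that beta-min conditions are necessary for *uniform* support recovery (Wainwright (2009), Butucea et al. (2018)). Neither fact settles our question, which concerns all estimators and a fixed parameter. In infinite dimensions a minimax bound can even be beaten at every fixed parameter (Brown, Low and Zhao (1997)). The closest precedent known to us is Ritov and Bickel (1990), who exhibit functionals that cannot be estimated at rate $\sqrt n$ at all fixed parameters. In our model an efficient estimator exists, and the failure is caused by the attempt to match the oracle.

Several of our tools are borrowed. Baire's theorem was used to pass from pointwise to locally uniform convergence by Putter and van Zwet (1996). For related topological questions in testing, see Cover (1973) and Dembo and Peres (1994). The first half of the proof of Lemma 2.2 is Bickel's characteristic function argument for the convolution theorem, in the averaged form that underlies the almost everywhere version of that theorem (cf. van der Vaart (1998, Chapter 8)). The second half is a change of measure in the spirit of Brown and Low (1996). The stopping rule in Section 4 is a variant of that of Lepski (1990).

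## 2 Bad Risk Behavior at a Fixed Parameter

Let $(y_t,x_t)$, $1\le t\le n$, be independent and identically distributed with
$$y_t=x_t'\theta+\epsilon_t,\qquad \theta=(\theta_0,\theta_1,\dots)\in\ell^2, \tag{1}$$
where $\epsilon_t$ is standard normal and independent of $x_t=(x_{t0},x_{t1},\dots)$. The distribution of $x_t$ is known. With $Q$ its second moment matrix, we assume that
$$q_0\|u\|^2\le u'Qu\le q_1\|u\|^2,\qquad E(x_t'u)^4\le q_2\|u\|^4\qquad(u\in\ell^2) \tag{2}$$
for positive constants $q_i$, where $x_t'u$ is a mean square limit. [Normality and knowledge of the design only strengthen the impossibility results. The fourth moment bound is used only in the constructions.] We write $P_{n,\theta}$ and $E_{n,\theta}$ for probability and expectation, and $e_j$ for the coordinate vectors.

The parameter of interest is $\psi=c'\theta$ for a given $c\in\ell^2$. The leading case is $c=e_0$, where regressor $0$ is of interest and the others are controls.

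A *model* is a set $S\subseteq\mathbb N_0$ containing $0$. The true model is $S(\theta)=\{0\}\cup\{j:\theta_j\ne0\}$. Let $a(S)$ be the projection of $Q^{-1}c$ on $\ell^2(S)$ in the inner product $u'Qv$, and put
$$V(S)=a(S)'Qa(S)=c'a(S),\qquad V_*=V(\mathbb N_0),\qquad G(S)=V_*-V(S),\qquad \kappa(S)=Qa(S)-c .$$
Thus $a(S)$ is the only vector $a\in\ell^2(S)$ for which $Qa-c$ vanishes on $S$. For finite $S$, least squares in model $S$ has omitted variable bias $\kappa(S)'\theta$, and it has asymptotic variance $V(S)$ if the model is correct. The variance saved by the oracle is $G(S)$.

For $S\subseteq\tilde S$, the squared $Q$-distance between $a(S)$ and $a(\tilde S)$ equals $V(\tilde S)-V(S)$. In particular, $G(S)$ is the squared $Q$-distance from $Q^{-1}c$ to $\ell^2(S)$, so
$$q_0\sum_{j\notin S}(Q^{-1}c)_j^2\le G(S)\le q_1\sum_{j\notin S}(Q^{-1}c)_j^2 . \tag{3}$$
We also have
$$\Gamma_J:=\sup_S\big[V(S\cup(J,\infty))-V(S\cap[0,J])\big]\to0\qquad(J\to\infty). \tag{4}$$
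For each $S$ the bracket decreases to zero, because projections on monotone sequences of subspaces converge. The bracket depends only on $S\cap[0,J]$, so Dini's theorem on the compact space of models gives uniformity. It follows that $a(S_n)\to a(S)$ whenever $S_n\to S$ coordinatewise.

For an estimator $\hat\psi$ let $U_n(\theta)=\sqrt n(\hat\psi-c'\theta)$, and let $\mathcal L_n(\theta)$ be its law under $P_{n,\theta}$. The estimator has the *oracle property at* $\theta$ if $\mathcal L_n(\theta)$ converges weakly to $N(0,V(S(\theta)))$. Our negative results need less. Put
$$R(\theta)=\sup_{M>0}\ \limsup_{n\to\infty}E_{n,\theta}\min\{U_n(\theta)^2,M\},$$
and say that $\hat\psi$ *matches the oracle at* $\theta$ if $R(\theta)\le V(S(\theta))$. This follows from the oracle property. It also follows if the scaled mean squared error is asymptotically at most $V(S(\theta))$.

As a substitute for least squares we use a standard one-step correction with sample splitting (cf. Zhang and Zhang (2014)). Let $p=\lfloor\sqrt n\rfloor$. Put $\tilde\theta_j=p^{-1}\sum_{t\le p}(x_t'Q^{-1}e_j)y_t$ for $j\le\sqrt p$, and $\tilde\theta_j=0$ otherwise. By (2),
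$$E_{n,\theta}\|\tilde\theta-\theta\|^2\le C(1+\|\theta\|^2)p^{-1/2}+\sum_{j>\sqrt p}\theta_j^2\to0 .$$
For $u\in\ell^2$ define
$$L_n(u)=u'Q\tilde\theta+\frac1{n-p}\sum_{t>p}(x_t'u)(y_t-x_t'\tilde\theta),\qquad \Delta_n(u)=\frac1{\sqrt n}\sum_{t\le n}(x_t'u)\epsilon_t .$$
The difference $L_n(u)-u'Q\theta$ is the average over $t>p$ of
$$(x_t'u)\epsilon_t+\big[(x_t'u)\,x_t'(\theta-\tilde\theta)-u'Q(\theta-\tilde\theta)\big].$$
Given $\tilde\theta$, the brackets are independent and centered, with variance at most $q_2\|u\|^2\|\theta-\tilde\theta\|^2$. Since $p/n\to0$, we obtain for every $\theta$ that
$$\sup_{\|u\|\le1}E_{n,\theta}\big[\sqrt n\,(L_n(u)-u'Q\theta)-\Delta_n(u)\big]^2\to0 . \tag{5}$$
Hence $\bar\psi=L_n(Q^{-1}c)$ is unbiased and asymptotically normal at every $\theta$, and its scaled mean squared error converges to $V_*$.

Call $c$ *diffuse* if $Q^{-1}c$ has infinitely many nonzero coordinates. For $c=e_0$ this says that the regression of $x_{t0}$ on the controls involves infinitely many of them. Let $\mathcal E$ be any complete metric vector space of sequences that is continuously embedded in $\ell^2$ and contains the finitely supported sequences as a dense subset. Examples are $\ell^r$ for $0<r\le2$, and weighted spaces with arbitrarily fast growing weights. Finally, put $p_n(\theta,M)=P_{n,\theta}(|U_n(\theta)|\le M)$.

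**Theorem 2.1.** *Let $c$ be diffuse, and let $\hat\psi$ match the oracle at every finitely supported $\theta$. Then the following hold for all $\theta$ in a dense $G_\delta$ subset of $\mathcal E$.*

*(a) Every law $N(b,V_*)$, $b\in\mathbb R$, is a weak accumulation point of $\mathcal L_n(\theta)$.*

*(b) For every $M$, $\ \liminf_{N\to\infty}N^{-1}\sum_{n\le N}p_n(\theta,M)=0$.*

*In particular, at each such $\theta$ and for every nondecreasing $l:[0,\infty)\to[0,\infty)$,*
$$\limsup_{n\to\infty}E_{n,\theta}\,l\big(\sqrt n\,|\hat\psi-c'\theta|\big)=\sup_{s\ge0}l(s). \tag{6}$$

The right-hand side of (6) is the bound in Theorem 2.1 of Leeb and Pötscher (2008), but there is no supremum over $\theta$ on the left. By (b), there are arbitrarily large $N$ such that the estimator performs badly at almost all sample sizes up to $N$.

The proof rests on a lemma that is used again later. A *box* on a finite model $T$ is a set of parameters that vanish outside $T$ and whose coordinates in $T$ range over nondegenerate compact intervals not containing zero. We write $\operatorname{av}_B$ for the average over $\theta$ uniformly distributed on a box $B$. Given $T$, put
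$$D_n(\theta)=U_n(\theta)-n^{-1/2}\sum_{t\le n}(x_t'a(T))(y_t-x_t'\theta).$$
Under $P_{n,\theta}$ the subtracted term is $\Delta_n(a(T))$. Its law is free of $\theta$ and tends to $N(0,V(T))$.

**Lemma 2.2.** *Suppose $R(\theta)\le V(T)+r$ on a box $B$ on $T$, where $r\ge0$. Let $v\in\ell^2$, let $s_n\to s\in\mathbb R$, and put $\theta^{(n)}=\theta+s_nv/\sqrt n$. Then, for all $\eta,\lambda>0$,*
$$\limsup_{n\to\infty}\ \operatorname{av}_BP_{n,\theta^{(n)}}\big(|D_n(\theta^{(n)})-s\,\kappa(T)'v|>2\eta\big)\le \frac{e^\lambda r}{\eta^2}+P(\Lambda>\lambda), \tag{7}$$
*where $\Lambda\sim N(\sigma^2/2,\sigma^2)$ and $\sigma^2=s^2v'Qv$. If $r=0$, the left-hand side is zero.*

**Proof of Lemma 2.2:** Write $a=a(T)$ and $V=V(T)$. Draw $\theta$ uniformly from $B$, and then the data from $P_{n,\theta}$. By Fatou's lemma, $\limsup_n E\min\{U_n^2,M\}\le V+r$ for every $M$. Hence $(U_n,\Delta_n(a))$ is tight. Let $(U,\Delta)$ be its limit along some subsequence. Then $EU^2\le V+r$ and $\Delta\sim N(0,V)$.

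For real $h$ let $\theta^h=\theta+ha/\sqrt n$. The likelihood ratio of $P_{n,\theta^h}$ to $P_{n,\theta}$ is $\exp(h\Delta_n(a)-h^2V/2+o_p(1))$. These ratios and their limit have mean one, so they are uniformly integrable. Moreover, $U_n(\theta)=U_n(\theta^h)+hV$. Since $a$ is supported in $T$, the laws of $\theta^h$ and $\theta$ differ by $o(1)$ in total variation. Passing to the limit gives, for real $z$,
$$E\exp(izU+h\Delta-h^2V/2)=e^{izhV}Ee^{izU}.$$
Both sides are entire in $h$. Setting $h=-iz$ yields $Ee^{izU}=e^{-z^2V/2}Ee^{iz(U-\Delta)}$, and hence $E(U-\Delta)^2=EU^2-V\le r$. As the subsequence was arbitrary,
$$\limsup_n\operatorname{av}_BP_{n,\theta}(|D_n(\theta)|\ge\eta)\le r/\eta^2 .$$

Now let $\Lambda_n$ be the log-likelihood ratio of $P_{n,\theta^{(n)}}$ to $P_{n,\theta}$. Every event $A$ satisfies
$$P_{n,\theta^{(n)}}(A)\le e^\lambda P_{n,\theta}(A)+P_{n,\theta^{(n)}}(\Lambda_n>\lambda).$$
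The law of $\Lambda_n$ under $P_{n,\theta^{(n)}}$ is free of $\theta$ and converges to that of $\Lambda$. Take $A=\{|D_n(\theta)|\ge\eta\}$. The difference
$$D_n(\theta^{(n)})-D_n(\theta)=s_n\Big[n^{-1}\sum_{t\le n}(x_t'a)(x_t'v)-c'v\Big]$$
depends only on the regressors and converges in probability to $s\,\kappa(T)'v$. This proves (7). If $r=0$, let $\lambda\to\infty$. ∎

We record a consequence. Suppose $\hat\psi$ matches the oracle on $B$ and $\kappa_j(T)\ne0$. Given $M,\eta>0$, there is $K>0$ such that, for every $K'\ge K$,
$$\limsup_{n\to\infty}\ \sup_{K\le|s|\le K'}\operatorname{av}_B\,p_n(\theta+se_j/\sqrt n,\,M)<\eta . \tag{8}$$
Indeed, along any sequence $s_n\to s$, the lemma shows that the averaged law of $U_n$ converges to $N(s\kappa_j(T),V(T))$. Choose $K$ so that this law gives $[-M,M]$ mass at most $\eta/2$ whenever $|s|\ge K$, and argue along subsequences.

**Proof of Theorem 2.1:** By Pinsker's inequality,
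$$\sup_A|P_{n,\theta}(A)-P_{n,\vartheta}(A)|\le\sqrt{nq_1}\,\|\theta-\vartheta\| . \tag{9}$$
For fixed $n$, therefore, $\mathcal L_n(\theta)$ is weakly continuous and $p_n(\theta,M)$ is upper semicontinuous in $\theta$. With $d_L$ the Lévy metric, the following subsets of $\mathcal E$ are thus open:
$$O(b,m)=\{\theta: d_L(\mathcal L_n(\theta),N(b,V_*))<1/m\text{ for some }n\ge m\},$$
$$O'(m)=\Big\{\theta: N^{-1}\sum_{n\le N}p_n(\theta,m)<3/m\text{ for some }N\ge m\Big\}.$$

We show that they are dense. A nonempty open set $O\subseteq\mathcal E$ contains a finitely supported point. For $J$ large enough, it therefore contains a box $B$ on any finite model $T\supseteq\{0,\dots,J\}$. Put $\eta=1/(4m)$. By (4), we can choose $T$ with $d_L(N(b,V(T)),N(b,V_*))<\eta$. Since $c$ is diffuse, $a(T)\ne Q^{-1}c$, and so $\kappa_j(T)\ne0$ for some $j$.

Apply Lemma 2.2 with $r=0$, $s_n=1$ and $v=be_j/\kappa_j(T)$. For each large $n$ it provides a point of $B+v/\sqrt n$ at which $|D_n-b|\le2\eta$ with probability at least $1-\eta$. At this point $d_L(\mathcal L_n,N(b,V_*))\le3\eta+o(1)$. Because $B$ is compact, the point lies in $O$ for large $n$. Hence $O(b,m)$ meets $O$.

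Next take $K$ from (8), with $m$ and $1/m$ in place of $M$ and $\eta$, and let $K'=K\sqrt m$. For $N/m\le n\le N$, the shift $K'e_j/\sqrt N$ equals $se_j/\sqrt n$ for some $s\in[K,K']$. So, for large $N$,
$$\operatorname{av}_B\ N^{-1}\sum_{n\le N}p_n(\theta+K'e_j/\sqrt N,\,m)\le2/m .$$
Hence $O'(m)$ also meets $O$.

By Baire's theorem, the intersection of these sets over all rational $b$ and all positive integers $m$ is a dense $G_\delta$. On it (b) holds, and so does (a), because the accumulation points form a closed set. By (b), the left-hand side of (6) is at least $l(M)$ for every $M$. ∎

Lemma 2.2 applies equally to finitely many regressors. There (8) shows that any estimator of $\theta_0$ that matches the oracle has diverging maximal scaled mean squared error, provided some $\kappa(T)$ is nonzero. This is the case of a protected coefficient, which Leeb and Pötscher (2008, Section 2) note is not reached by their argument, and for which they refer to a result on post-model-selection estimators.

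The next result identifies the designs that escape Theorem 2.1. It also shows that the limit superior in (6) cannot be replaced by a limit.

**Proposition 2.3.** *(a) An estimator with the oracle property at every $\theta\in\ell^2$ exists if and only if $a(S)$ is finitely supported for every model $S$.*

*(b) There is always an estimator that has the oracle property at every finitely supported $\theta$, and has it at every other $\theta$ along a set of sample sizes, depending on $\theta$, of logarithmic density one.*

For $c=e_0$, the design $Q_{ij}=\varrho^{|i-j|}$ used in the simulations of Fan and Li (2001) happens to satisfy the condition in (a), since $a(S)$ is supported on the two smallest elements of $S$. In contrast, a tridiagonal $Q$ with nonzero off-diagonal entries makes $e_0$ diffuse, however small these entries are.

Here and below we use the Hodges-type selector
$$\hat S_n=\{0\}\cup\{j\le n^{1/4}:|\bar\theta_j|>n^{-1/4}\},\qquad \bar\theta_j=L_n(Q^{-1}e_j).$$
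By (5) and Chebyshev's inequality,
$$P_{n,\theta}\Big(\max_{j\le n^{1/4}}|\bar\theta_j-\theta_j|<n^{-1/4}\Big)\to1 . \tag{10}$$
So, with probability tending to one, $\hat S_n$ is contained in $S(\theta)$ and contains any given finite subset of $S(\theta)$.

**Proof of Proposition 2.3:** (a) Suppose $a(S)$ has infinite support. Then every finite model $T\subset S$ has $\kappa_j(T)\ne0$ for some $j\in S$, since otherwise $a(T)=a(S)$. The proof of Theorem 2.1 now applies in $\ell^2(S)$, with $V(S)$ in place of $V_*$.

Conversely, suppose $a(S(\theta))$ is finitely supported. With probability tending to one, $\hat S_n$ lies between this support and $S(\theta)$, in which case $a(\hat S_n)=a(S(\theta))$. By (5), $L_n(a(\hat S_n))$ has the oracle property at $\theta$.

(b) Let $J_n=\lfloor\sqrt{\log n}\rfloor$, and use $L_n(a(S_n^*))$ with
$$S_n^*=\{0\}\cup\{j\le J_n:\sqrt n|\bar\theta_j|>\log n\}\cup(J_n,\infty).$$
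Call $n$ bad if $1/\log n\le\sqrt n|\theta_j|\le2\log n$ for some $j\le J_n$. Along the other sample sizes, Chebyshev's inequality shows that, with probability tending to one, $S_n^*$ equals the nonrandom set $S_n$ obtained by replacing $\bar\theta_j$ with $\theta_j$. Also $S_n\to S(\theta)$, and $\sqrt n|\kappa(S_n)'\theta|\le C\sqrt{J_n}/\log n\to0$. So (5) gives the oracle limit along these sample sizes.

For each $j$, the bad $n\le N$ lie in an interval whose endpoints have ratio $4\log^4N$. The sum of $1/n$ over all bad $n\le N$ is therefore at most $(J_N+1)(1+\log(4\log^4N))=o(\log N)$. If $\theta$ is finitely supported, only finitely many $n$ are bad. ∎

## 3 Parameter Sets on Which the Oracle Property Is Attainable

Call a nonempty set $\Theta\subseteq\ell^2$ *saturated* if $\theta\in\Theta$ implies $(\alpha,u_1\theta_1,u_2\theta_2,\dots)\in\Theta$ for all $\alpha\in\mathbb R$ and all $u_j\in\{0\}\cup[1/2,1]$. Such a set allows any collection of controls to be absent and does not pin down the exact values of the others. Ellipsoids, hyperrectangles and $\ell^r$-balls for $(\theta_1,\theta_2,\dots)$, centered at zero, give saturated sets. So does the assumption that the nonzero $\theta_j$ are of exact order $j^{-2}$, say. No measurability of $\Theta$ is required.

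Call $c$ *faithful* if $\kappa_j(T)\ne0$ for every finite model $T$ and every $j\notin T$. This means that each omitted regressor causes some bias. For any $Q$, the contrasts that are not faithful lie in countably many closed hyperplanes.

As an example, let $x_{t0}=\sum_{j\ge1}\gamma_jx_{tj}+\nu_t$ with $\gamma\in\ell^2$ and with $\nu_t,x_{t1},x_{t2},\dots$ independent standard normal. For $c=e_0$ and $j\notin T$ one finds $\kappa_j(T)=\gamma_j/(1+\sum_{i\notin T}\gamma_i^2)$. So $e_0$ is faithful exactly when no $\gamma_j$ vanishes.

**Theorem 3.1.** *Let $\Theta$ be saturated and $c$ faithful. The following are equivalent.*

*(a) Some estimator has the oracle property at every $\theta\in\Theta$.*

*(b) Some estimator matches the oracle at every finitely supported $\theta\in\Theta$ and is $\sqrt n$-consistent at every $\theta\in\Theta$.*

*(c) There is a sequence $b_j>0$ such that each $\theta\in\Theta$ satisfies $0<|\theta_j|<b_j$ for only finitely many $j$.*

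*The implication from (c) to (a) holds for every $\Theta\subseteq\ell^2$ and every contrast.*

Statements (a) and (b) involve no uniformity in $\theta$. They nevertheless force a single sequence of lower bounds on all of $\Theta$.

Condition (c) fails if $\Theta$ has an infinitely supported member and is closed under arbitrary shrinking of coordinates. It also fails if $\Theta$ has such a member and is invariant under relabeling of the controls, because entries smaller than $b_{2i}$ can be moved to the positions $2i$. Hence none of the usual smoothness or approximate sparsity assumptions rescues the oracle property. [Some requirement like saturation is needed. On the set where all coefficients are nonzero, (c) fails although $\bar\psi$ has the oracle property.]

**Proof of Theorem 3.1:** Clearly (a) implies (b).

Assume (c). Choose integers $J_n\to\infty$ with $J_n\le n^{1/4}$ and $b_j\ge2n^{-1/4}$ for $1\le j\le J_n$. Put $\hat\psi=L_n(a(\hat S_n\cup(J_n,\infty)))$, and fix $\theta\in\Theta$. For large $n$, every nonzero $\theta_j$ with $j\le J_n$ has modulus at least $2n^{-1/4}$. By (10), the selected model equals $S_n=S(\theta)\cup(J_n,\infty)$ with probability tending to one. Since $\kappa(S_n)'\theta=0$ and $a(S_n)\to a(S(\theta))$, relation (5) gives $U_n(\theta)=\Delta_n(a(S(\theta)))+o_p(1)$. This proves (a).

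Assume (b). We first extract the sequence $b_j$ from the estimator. Call an interval *dyadic* if it is $\pm[d/2,d]$ with $d$ an integer power of $2$. Call a box dyadic if its side in coordinate $0$ is $[1,2]$ and its other sides are dyadic. List the dyadic boxes contained in $\Theta$ as $B_1,B_2,\dots$.

Let $B$ be one of them, on the model $T$, and let $j>\max T$. Take $K$ from (8) with $M=j+1$ and $\eta=2^{-j}$, and let $K'=3K$. If $I=\pm[d/2,d]$ with $d\le K$, and $n=\lceil4K^2/d^2\rceil$, then $K\le\sqrt n|\theta_j|\le3K$ for all $\theta_j\in I$. Moreover, $n\to\infty$ as $d\to0$. Write $B\times I$ for the box obtained by letting coordinate $j$ range over $I$. By (8), there is $b(B,j)>0$ such that
$$d\le b(B,j)\quad\Longrightarrow\quad \operatorname{av}_{B\times I}\,p_n(\theta,j+1)\le2^{-j}\ \text{ for some }n\ge j. \tag{11}$$
Let $b_j$ be the minimum of $b(B_i,j)$ over those $i\le j$ for which it is defined, and let $b_j=1$ if there are none.

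Suppose some $\theta^\circ\in\Theta$ satisfies $0<|\theta^\circ_j|<b_j$ for all $j$ in an infinite set $A$ of positive integers. For $j\in A$, let $I_j$ be the dyadic interval with the sign of $\theta_j^\circ$ and with $d\le|\theta_j^\circ|<2d$. Each element of $I_j$ is $\theta_j^\circ$ times a factor in $[1/4,1]$. Applying saturation twice shows that $\Theta$ contains every $\theta$ whose nonzero coordinates with $j\ge1$ satisfy $j\in A$ and $\theta_j\in I_j$.

Start from the box $B^0=[1,2]$ on $\{0\}$, and choose $j_1<j_2<\cdots$ in $A$ recursively. At step $k$, take $j_k$ larger than the position of $B^{k-1}$ in the list. If $k\ge2$, take it also so large that
$$\sqrt{n_{k-1}}\,\max\{\|c\|,\sqrt{q_1}\}\Big(\sum_{j\ge j_k}(\theta^\circ_j)^2\Big)^{1/2}\le2^{-(k-1)} . \tag{12}$$
Put $B^k=B^{k-1}\times I_{j_k}$, which is again in the list. Since $d<b_{j_k}\le b(B^{k-1},j_k)$, implication (11) supplies a sample size $n_k\ge j_k$ for this box.

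Now draw $\theta_0,\theta_{j_1},\theta_{j_2},\dots$ independently and uniformly from $[1,2],I_{j_1},I_{j_2},\dots$, and set the other coordinates to zero. Then $\theta\in\Theta$, and its truncation $\theta^{[k]}$ after coordinate $j_k$ is uniform on $B^k$. By (12) at step $k+1$, we have $|U_{n_k}(\theta)-U_{n_k}(\theta^{[k]})|\le1$. Together with (9), the same bound gives
$$p_{n_k}(\theta,j_k)\le p_{n_k}(\theta^{[k]},j_k+1)+2^{-k}.$$
By (11), the expectation of the right-hand side is at most $2^{-j_k}+2^{-k}$, which is summable. Hence $p_{n_k}(\theta,j_k)\to0$ for almost every draw. At such a $\theta\in\Theta$ the estimator is not $\sqrt n$-consistent, contradicting (b). ∎

The estimator in the proof of (a) selects the same model for all contrasts. Applying it to $c=e_j$ for $j\le J_n$, and estimating the later coordinates by zero, gives an estimator of $\theta$ that satisfies the sparsity-type condition of Leeb and Pötscher (2008) on $\Theta$.

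The theorem also shows that no single prior distribution can expose the failure for all estimators. Given a prior $\Pi$ on $\ell^2$, choose $b_j$ with $\Pi(0<|\theta_j|<b_j)\le2^{-j}$. By the Borel–Cantelli lemma, (c) holds on a set of full $\Pi$-measure. So some estimator has the oracle property $\Pi$-almost everywhere.

## 4 How Closely the Oracle Can Be Approached

We return to the unrestricted parameter space and allow the estimator to fall short of the oracle by an amount depending on the oracle's gain. Let $\mathcal G$ be the set of positive values of $G(S)$. If $c$ is diffuse, $\mathcal G$ accumulates at zero by (3).

**Theorem 4.1.** *Let $c$ be diffuse, and let $\rho:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing with $\rho(0)=0$. An estimator satisfying*
$$R(\theta)\le V(S(\theta))+\rho\big(G(S(\theta))\big)\qquad\text{for every }\theta\in\ell^2 \tag{13}$$
*exists if and only if*
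$$g\log\rho(g)\to0\qquad\text{as }g\to0,\ g\in\mathcal G. \tag{14}$$
*Under (14), the estimator can be chosen so that $\mathcal L_n(\theta)$ converges for every $\theta$ and $\sqrt n|\hat\psi-\bar\psi|$ is bounded by a constant.*

For any $\delta>0$, an excess risk of $\delta\exp(-g^{-0.99})$ is thus attainable at all parameters simultaneously, while an excess risk of $\exp(-\delta/g)$ is not. The last assertion of the theorem and (5) make $U_n(\theta)^2$ uniformly integrable. For the estimator constructed below, $R(\theta)$ is therefore the limit of the scaled mean squared error itself.

**Proof of Theorem 4.1:** *Necessity.* Suppose (13) holds and (14) fails. Then there are $\delta>0$ and models $S_i$ with $0<g_i=G(S_i)\to0$ and $\rho(g_i)\le e^{-\delta/g_i}$. Put $\delta'=\delta q_0/(2q_1)$ and fix $J$.

By (3), for large $i$ the model $S_i$ contains every $j\le J$ with $(Q^{-1}c)_j\ne0$. Again by (3), $\tilde S=S_i\cup\{0,\dots,J\}$ then satisfies $(q_0/q_1)g_i\le G(\tilde S)\le g_i$. Hence $\rho(G(\tilde S))\le\exp(-2\delta'/G(\tilde S))$. Truncating $\tilde S$ and using the continuity of $\rho$, we obtain finite models $T\supseteq\{0,\dots,J\}$ with $G(T)$ arbitrarily small and
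$$\rho(G(T))\le\exp(-\delta'/G(T)).$$

Let $b=\sqrt{\delta'/2}$ and $v=b\,(a(T)-Q^{-1}c)/G(T)$. Then $\kappa(T)'v=b$ and $\sigma^2=v'Qv=b^2/G(T)$. Apply Lemma 2.2 with $r=\rho(G(T))$, $s_n=1$ and $\lambda=\sigma^2$. With $\Phi$ the standard normal distribution function, the right-hand side of (7) is at most
$$\eta^{-2}\exp\big(-\delta'/(2G(T))\big)+\Phi(-\sigma/2).$$
This is below $\eta$ once $G(T)$ is small enough. The density argument in the proof of Theorem 2.1 therefore shows that $O(b,m)$ is dense in $\mathcal E=\ell^2$ for every $m$.

The sets $\{\theta_j\ne0\}$ are also open and dense. By Baire's theorem, there is a $\theta$ with no zero coordinate at which $N(b,V_*)$ is an accumulation point of $\mathcal L_n(\theta)$. There $R(\theta)\ge V_*+b^2$, whereas (13) requires $R(\theta)\le V_*$.

*Sufficiency.* We may assume $\rho\le1$. By (14) and monotonicity, $\rho$ is positive on $(0,\infty)$. Let $g_0=G(\{0\})=\Gamma_0$, and choose $g_k\in\mathcal G$ decreasing to zero with $g_k\le2^{-k}g_0$. By (4), there are integers $0=J_0<J_1<\cdots$ with $\Gamma_{J_k}\le g_k$. Fix $C_0>0$ with $e^{C_0}\ge24g_0^2$, and define $w_k>0$ by
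$$w_k^2=4\sup\{g\log(1/\rho(g)):g\in\mathcal G,\ g\le g_k\}+2g_k(k+C_0).$$
By (14), these numbers are finite and tend to zero.

Put $\hat\psi_k=L_n(a(\hat S_n\cup(J_k,\infty)))$, so that $\hat\psi_0=\bar\psi$. Let $\hat m$ be the largest $m\le n$ such that
$$\sqrt n\,|\hat\psi_{k'}-\hat\psi_k|\le w_k\qquad\text{for all }0\le k<k'\le m, \tag{15}$$
and set $\hat\psi=\hat\psi_{\hat m}$. The estimator thus drops insignificant regressors block by block, and stops when further dropping would move the estimate too far. By construction,
$$\sqrt n\,|\hat\psi-\hat\psi_{\min(\hat m,L)}|\le w_L\qquad\text{for every }L\ge0. \tag{16}$$
The case $L=0$ is the asserted bound on $\sqrt n|\hat\psi-\bar\psi|$.

Fix $\theta$, and write $S=S(\theta)$, $g=G(S)$ and $S^k=S\cup(J_k,\infty)$. Let $Z,\xi_0,\xi_1,\dots$ be independent centered normal variables, where $Z$ has variance $V(S)$ and $\xi_k$ has variance $V(S^k)-V(S^{k+1})$. Put $W_k=\sum_{i\ge k}\xi_i$ and $W_\infty=0$. Then
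$$\operatorname{Var}W_k=V(S^k)-V(S)\le h_k:=\min(g,g_k).$$
For $k\le k'$ we have $a(S^k)'Qa(S^{k'})=V(S^{k'})$. So, by (5) and (10), the vector $(\sqrt n(\hat\psi_k-\psi))_{k\le L}$ converges in law to $(Z+W_k)_{k\le L}$ for each fixed $L$.

Define $m_*\in\{0,1,\dots,\infty\}$ by rule (15), with $|W_{k'}-W_k|$ on the left and no upper limit on $m$. Equality in any of these conditions has probability zero. By the continuous mapping theorem, $\sqrt n(\hat\psi_{\min(\hat m,L)}-\psi)$ converges in law to $Z+W_{\min(m_*,L)}$. Letting $L\to\infty$ and using (16), we conclude that $\mathcal L_n(\theta)$ converges to the law of $Z+W_{m_*}$. Hence
$$R(\theta)=V(S)+EW_{m_*}^2 .$$

If $g=0$, all $W_k$ vanish and (13) holds. Otherwise $h_k\in\mathcal G$, and Lévy's maximal inequality gives
$$P(m_*<\infty)\le\sum_{k\ge0}2\exp\Big(-\frac{w_k^2}{2h_k}\Big)\le\sum_{k\ge0}2\rho(h_k)^2e^{-k-C_0}\le4e^{-C_0}\rho(g)^2 .$$
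The same inequality, applied to the sums in reverse order, gives $E\sup_kW_k^4\le2EW_0^4\le6g_0^2$. Since $W_{m_*}=0$ when $m_*=\infty$, the Cauchy–Schwarz inequality yields
$$EW_{m_*}^2\le(24g_0^2e^{-C_0})^{1/2}\rho(g)\le\rho(g).\qquad∎$$

## 5 Conclusion

With finitely many regressors, each nonzero coefficient eventually becomes easy to detect, and there is a last one to do so. This is why Hodges' phenomenon is invisible at a fixed parameter. With infinitely many regressors there need not be a last one. Outside the exceptional designs of Proposition 2.3, no estimator then has the oracle property at every fixed parameter. On saturated sets and for faithful contrasts, requiring the property amounts to imposing a beta-min condition.

These results do not speak against exploiting zero restrictions. Theorem 4.1 shows that, when the distribution of the regressors is known, all but a very small part of the oracle's gain can be obtained by an estimator that stays within a constant multiple of $n^{-1/2}$ of the unbiased one. Insisting on the remaining part costs $\sqrt n$-consistency.
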